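# The Coase Theorem with Foresight: Divisible Property Rights for Strategic Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Scheid et al. (2024) showed that transfers restore efficiency between two regret-minimizing bandit learners. We ask whether this survives when learners are far-sighted, can lie about their rewards, and can leave after any round. Our players are risk-neutral, have commonly known independent priors and finitely many possible rewards, and start with no private information. Transfers balance in every round.

The answer depends on the number $M_T$ of shares into which the property right can be divided at horizon $T$. Sublinear welfare regret is attainable in an $o(T)$-equilibrium of every such game if and only if $M_T\to\infty$. If the right can only be rented or sold whole, then in a two-firm Bernoulli game with regular overlapping priors, every equilibrium of every protocol has linear regret. Any fixed number of shares fails for some priors. If the right is perfectly divisible, a protocol of spot trades has an exact equilibrium that matches the best central planner, for any number of players, any externalities and any initial rights. Finally, in the two-firm game, no efficient equilibrium protects both firms' status quo payoffs on every instance.

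## 1 Introduction

An *externality* arises when one party's decision changes another's payoff and no price is paid. Coase (1960) argued that the parties can remove the resulting loss themselves once property rights are defined. Scheid et al. (2024) carried this idea to players who discover their preferences in a bandit game. A downstream player pays an upstream player round by round, and the welfare regret is $\tilde O(T^{3/4})$.

Their players are rational in hindsight. In particular, the upstream player ignores the effect of today's response on tomorrow's offer. Scheid et al. (2025) list the removal of this myopia as an open direction. The following example shows what is at stake.

**Example 1 (pollution game).** Firm 1 is upstream and firm 2 is downstream. In each round, firm 1 pollutes (arm 0) or abates (arm 1). Pollution pays the firms $(o_1,o_2)=(1,0)$. Abatement pays each firm $i$ a privately observed Bernoulli reward with mean $\theta_i$. Neither firm initially knows either mean. Abatement is efficient when
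$$w=\theta_1+\theta_2-1>0 .$$

If each firm knew its own mean, the theorem of Myerson and Satterthwaite (1983) would rule out efficient bargaining under overlapping priors. Learners seem better placed. They meet in ignorance, acquire information one bit at a time, and can put a price on each bit as it arrives. With binding long-term contracts, this is enough for efficiency (Athey and Segal, 2013).

*Can property rights alone, without long-term contracts, make strategic learners efficient?*

We answer this question for risk-neutral players with independent priors and finitely many possible rewards.

- **Coarse rights fail.** In the pollution game with regular overlapping priors, renting the right or selling it whole gives linear regret in every equilibrium. Mediators and large transfers do not help. Any fixed number of shares fails for some such priors (Theorem 1).
- **Hindsight and foresight conflict.** In the same game, even with binding contracts, an efficient equilibrium leaves some firm linearly worse off than the status quo on some instances (Theorem 2).
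- **Divisible rights succeed.** In every game, trading perfectly divisible rights supports the planner's optimal learning policy in an exact equilibrium. Up to an arbitrarily small incentive error, this remains true if every trade can be vetoed after its terms are known (Theorem 3).

Together, Theorems 1 and 3 determine how divisible the right must be for efficiency to be attainable in all games (Corollary 1).

## 2 Setup and Inefficiency of Coarse Property Rights

### 2.1 Bandit game

There are $n\ge2$ players, a horizon $T$, and a set $\mathcal A$ of $K$ arms. An arm is a joint action of all players, so externalities are arbitrary. Player $i$ has a parameter $\theta_i$. The parameters are independent, their laws are common knowledge, and nobody observes any of them.

In round $t$, a publicly observed arm $A_t$ is played. Player $i$ privately observes a reward $Z_i(t)$ in a fixed finite subset of $[0,1]$. Its law depends only on $(\theta_i,A_t)$, and its mean is $v_i(\theta_i,A_t)$. Reward draws are conditionally independent across players and rounds.

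**Property rights.** The right to decide is divided into $M\in\{1,2,\dots,\infty\}$ shares, each earmarked for one arm. Absent agreement, a share is drawn uniformly in each round and its arm is played. A state of rights is thus an element $x$ of $\Delta_M$, the set of lotteries on $\mathcal A$ whose probabilities are multiples of $1/M$. The set $\Delta_\infty$ contains all lotteries. The initial rights $x^0\in\Delta_M$ are arbitrary.

**Example 1 (continued).** Firm 1 always prefers arm 0 and firm 2 always prefers arm 1. Hence $x(1)$ is the fraction of the right owned by firm 2. When $M=1$, one firm owns all of it.

**Protocols.** An *$M$-protocol* is any extensive form that determines, in each round, the arm, transfers summing to zero, and a new publicly known state $x\in\Delta_M$. It may use private messages, lotteries and a mediator, and it may depend on the priors and on $T$. Three restrictions apply.

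1. It learns about parameters and rewards only through the players' moves.
2. Its transfers are bounded, by a constant that may depend arbitrarily on the protocol and on $T$.
3. Any player may *leave*, either at the start or at the end of any round after seeing his reward. Transfers then stop, and all remaining arms are drawn from the current $x$.

**Players.** A player's payoff is his total reward plus his net transfers. A strategy profile is an *$\varepsilon$-equilibrium* if no player can raise his expected payoff by more than $\varepsilon$. For $\varepsilon=0$ this is Bayes–Nash equilibrium.

**Welfare efficiency.** With the expectation taken also over the parameters, the welfare regret is
$$\mathfrak R^{\rm sw}=\mathbb E\Big[T\max_{a}\sum_i v_i(\theta_i,a)-\sum_{t=1}^T\sum_i v_i(\theta_i,A_t)\Big].$$
A *planner* sees all rewards and chooses the arms. Let $V^\star$ be the largest expected total reward that a planner can obtain, and let $\mathfrak R^\star$ be the corresponding regret. A planner can simulate any protocol and any strategies, so $\mathfrak R^{\rm sw}\ge\mathfrak R^\star$ always.

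### 2.2 Inefficiency with finitely many shares

The negative results concern the pollution game under the following regularity and overlap assumption.

**H1.** Each $\theta_i$ is supported on an interval $[\underline\theta_i,\overline\theta_i]\subset(0,1)$, where it has a density between $1/\Lambda$ and $\Lambda$ for some $\Lambda$. Moreover, $\underline\theta_1+\underline\theta_2<1<\overline\theta_1+\overline\theta_2$.

The intervals may be very short, so a single reward may carry arbitrarily little information.

**Theorem 1.** *Consider the pollution game.*

*(i) Let $M=1$ and assume H1. There are $c_0>0$ and $T_0$, depending only on the priors, such that for $T\ge T_0$, every $c_0T$-equilibrium of every $M$-protocol satisfies*
$$\mathfrak R^{\rm sw}\ge c_0T .$$

*(ii) For every finite $M$, there are priors satisfying H1, and constants $c_0>0$ and $T_0$, for which the same conclusion holds.*

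The proof uses the right to leave only through the payoff that it guarantees. It therefore also covers the protocol of Scheid et al. (2024), with any bound on transfers. There, firm 1 keeps the right forever and can secure 1 per round, while firm 2 can secure 0.

The proof has two steps. First, in an efficient equilibrium, a firm can report noise for its first $N$ rewards and correct the record later at negligible cost. It can thus study its own preferences for free. Second, the firm can use what it has learned to decide whether to leave. Making this option worthless for both firms is impossible with coarse rights.

The policies of Scheid et al. (2024) have a further property: on every instance, each firm obtains its status quo payoff $o_iT$ up to $o(T)$. With strategic firms, no system of rights combines this property with efficiency.

**Theorem 2.** *Consider the pollution game under H1. There are $c_0,\eta>0$ and $T_0$ with the following property. Let $T\ge T_0$, and take any protocol, with any $M$ and with or without the right to leave. In every $c_0T$-equilibrium with $\mathfrak R^{\rm sw}\le c_0T$, some firm $i$ has*
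$$\mathbb E\big[\text{payoff of } i\ \big|\ \theta_i\le\underline\theta_i+\eta\big]\le(o_i-c_0)T .$$

## 3 Online Property Game with Divisible Rights

### 3.1 Trading procedure

We return to general bandit games. The idea is to keep the shares equal to the current forecast of the planner's future decisions.

Fix a deterministic optimal planner's policy $\pi$, which exists by backward induction. Encode each reward by a fixed number of bits. In the *honest process*, the players take turns announcing the bits of their rewards after each round $t<T$, and $\pi$ chooses the next arm from the announcements.

A *transcript* $h$ is a sequence of announcements that has positive probability in this process. In this section, probabilities given $h$ refer to the honest process. Put
$$U_j(h)=\mathbb E\Big[\sum_{t=1}^T Z_j(t)\,\Big|\,h\Big].$$
Suppose that $h$ is reached after $t$ rounds. The *position* of $h$ consists of the lottery $\mathbb P(A_{t+1}=\cdot\mid h)$ for the coming round, together with the shares
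$$x(h)=\frac1{T-t-1}\sum_{s=t+2}^T\mathbb P(A_s=\cdot\mid h)\tag{1}$$
for later rounds, if there are any. For finite $M$, round $x(h)$ to a point of $\Delta_M$, changing each coordinate by at most $1/M$.

Let $d_i=T\sum_a x^0(a)\,\mathbb E[v_i(\theta_i,a)]$ be the value of the initial rights to player $i$. Since $\sum_i d_i\le V^\star$, there are target payoffs with
$$u_i\ge d_i\quad\text{for all } i,\qquad \sum_i u_i=V^\star .\tag{2}$$

**Algorithm 1: `SPLIT` (Share Purchases by Learners with Incremental Transfers)**

1. The players simultaneously sign an opening trade. It installs the position of the empty transcript and pays each player $j$ the amount $u_j-U_j(\varnothing)$.
2. After each round $t<T$, for each player $i$ and each bit of his reward:
   - Let $h$ be the current transcript. Form a menu with one trade for each value $b$ such that $hb$ is a transcript.
   - Trade $b$ installs the position of $hb$, and each $j\ne i$ pays $i$ the signed amount $U_j(hb)-U_j(h)$.
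   - The players simultaneously sign the menu. Player $i$ then announces $b$, and that trade is executed.
3. Each arm is drawn from the current position. Any refusal to sign ends all bargaining and leaves the last position in force, or $x^0$ if the opening trade is refused.

Trades made after round $t$ are counted in round $t+1$, so `SPLIT` is an $M$-protocol. *Honest play* means always signing and following the honest process.

**Example 1 (continued).** Suppose that firm 1 announces news that makes abatement more likely. It then sells shares to firm 2, at a price equal to the change in firm 2's expected total reward. A firm that invents such news and leaves keeps the money, but it has also parted with the right to pollute.

### 3.2 The Coase theorem with foresight

**Theorem 3.** *Take any bandit game, any $M$, any $x^0\in\Delta_M$ and any targets satisfying (2). Honest play in `SPLIT` gives player $i$ the expected payoff $u_i$, and*
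$$\mathfrak R^{\rm sw}=\mathfrak R^\star\le49\,n\sqrt{KT}.$$

*(i) Honest play is a $(KT/M)$-equilibrium. For $M=\infty$ it is an exact equilibrium, and no coalition can raise its total expected payoff.*

*(ii) Let $M=\infty$ and $\varepsilon>0$. There is a variant, with the same regret and expected payoffs, in which each trade is signed only after its exact terms are announced and honest play is an $\varepsilon$-equilibrium.*

The variant is described in Appendix A.

**Corollary 1.** *For a sequence $(M_T)$, the following are equivalent.*

*(a) In every bandit game and from any initial rights, there are $M_T$-protocols with $o(T)$-equilibria satisfying $\mathfrak R^{\rm sw}=o(T)$.*

*(b) $M_T\to\infty$.*

*Proof.* Theorem 3(i) shows that (b) implies (a). If (b) fails, some finite $M$ occurs infinitely often, and Theorem 1(ii) contradicts (a). ∎

**Invariance.** Under honest play in `SPLIT`, the initial rights affect only the opening payments. The arms played do not depend on them. Theorem 1 is also independent of the initial rights: with an undivided right, neither choice of owner works.

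**Scope.** Theorem 3 gives one efficient equilibrium, and refusal by everyone is another equilibrium. The protocol uses the priors, may require payments of order $T$, and need not be computationally efficient. Its regret is Bayesian, whereas the bound of Scheid et al. (2024) holds instance by instance. The constants $c_0$ in Theorems 1 and 2 come from a limiting argument and are not explicit.

## 4 Related work

The model of Scheid et al. (2024) has been extended to trees of players (Scheid et al., 2025) and to Markov decision processes (Helou, 2026). Liu and Ratliff (2024) study incentives for exploratory learning agents. These works posit learning rules or regret guarantees for the agents, while we require equilibrium in the repeated game.

In dynamic mechanism design, the pivot mechanism of Bergemann and Välimäki (2010) is efficient but does not balance the budget. Athey and Segal (2013) balance it under commitment, and they obtain voluntary participation for patient players with ergodic types. Learned parameters are permanent, so that result does not apply here.

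Skrzypacz and Toikka (2015) characterize efficient repeated trade under ex ante budget balance. Lamba (2022) does so under per-period constraints for full-support finite Markov types. Garrett (2016) proves an impossibility caused by uncertain arrival times. In Theorem 1, both traders are present and uninformed from the start, and the right itself can be traded.

Deriving a deficit from payoff equivalence is a classical method (Williams, 1999). The dynamic envelope formula of Pavan, Segal and Toikka (2014) requires continuous signals. Lemma 3 provides a substitute for binary signals and approximate equilibria.

Shared ownership as a remedy for private information is due to Cramton, Gibbons and Klemperer (1987). Theorem 3(i) combines two existing ideas.

- Segal and Whinston (2011) take the expected allocation as the status quo and compare refusal with imitating a random type.
- The payments are the balanced transfers of Athey and Segal (2013), in the sequential form of Csóka (2006) and of Csóka, Liu, Rodivilov and Teytelboym, which protects honest players against coalitions.

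The closest dynamic precedent that we know is the efficient, voluntarily renewed capacity partnership of Liu, Lewis, Song and Kuribko (2019).

Vetoes after terms are known can obstruct efficiency (Compte and Jehiel, 2009). Theorem 3(ii) handles them by splitting beliefs as in Aumann and Maschler (1995), in the spirit of the gradual sales of Hörner and Skrzypacz (2016). Our main additions are Theorems 1, 2 and 3(ii), and the characterization in Corollary 1.

## 5 Conclusion

For strategic learners with independent priors, the online Coase theorem holds in all games exactly when the property right can be divided into a growing number of shares. In the pollution game, per-round payments and outright sales both fail, and efficiency requires some firm to bear a loss in hindsight. Open questions include the optimal loss with $M$ shares, correlated priors, and the selection of the efficient equilibrium.

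## A Subroutine for Gradual Disclosure

Fix $\delta\in(0,1)$. Before announcing a bit $\beta$, an honest speaker now sends $L$ noisy messages. At transcript $h$, let
$$q=\mathbb P(\beta=1\mid h),\qquad \lambda=\min(\delta,q,1-q).$$
If $\lambda=0$, he sends a blank message. Otherwise he sends $+$ or $-$, choosing $+$ with probability
$$\frac{q+\lambda}{2q}\ \text{ if }\beta=1,\qquad \frac{1-q-\lambda}{2(1-q)}\ \text{ if }\beta=0 .$$
By Bayes' rule, each sign has probability $1/2$ and moves $q$ to $q\pm\lambda$.

From any $q$, at most $\lceil1/\delta\rceil$ consecutive steps toward the nearer endpoint of $[0,1]$ reach that endpoint. Hence the probability that $q\notin\{0,1\}$ after $L$ steps tends to zero as $L\to\infty$, uniformly in the starting point. Fix $L$ so that this probability is at most $\delta$ divided by the total number of bits in the game.

Transcripts, positions and payments are defined as in Section 3.1 for this new honest process. After each message, the corresponding trade is submitted for signature.

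## B Proofs and Technical Results

Sections B.1 to B.4 concern the pollution game under H1. The constants $C,c>0$ depend only on the priors and may change from line to line. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

### B.1 Reward streams

Give firm $i$ an infinite stream $S_i$ of Bernoulli$(\theta_i)$ entries, independent given $\theta_i$. The $k$-th pull of arm 1 pays it the $k$-th entry. We identify a binary string $s$ with the event that $S_i$ starts with $s$. Let $p(s)=\mathbb E[\theta_i\mid s]$, and let $f(s)$ be the frequency of ones in $s$, projected onto $[\underline\theta_i,\overline\theta_i]$.

A *fake stream* is a stream whose $k$-th entry is computed from the first $k$ true entries and fresh private randomness. Its limiting frequency is denoted by $\hat\theta$.

**Lemma 1.** *Let $s$ have length $k\ge1$.*

*(a) $\mathbb E[\,|\theta_i-f(s)|^3\mid s]\le Ck^{-3/2}$.*

*(b) Among strings of equal length, the posterior increases stochastically with the number of ones. Also, $0\le p(s1)-p(s0)\le C/k$.*

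*(c) Let $\{b,b'\}=\{0,1\}$. Given $sb$, there is a fake stream with law $\mathbb P(S_i\in\cdot\mid sb')$ such that $\mathbb E[(\theta_i-\hat\theta)^2\mid sb]\le Ck^{-5/4}$.*

*Proof.* (a) The log-likelihood has second derivative at most $-k$, and it is maximized on the support at $f(s)$. Adding $k(\theta_i-f(s))^2/2$ preserves both concavity and this maximizer. Under a uniform prior, the posterior density of $|\theta_i-f(s)|$ at $z$ is therefore $e^{-kz^2/2}$ times a nonincreasing function. So this variable is stochastically dominated by $|\mathcal N(0,1/k)|$. The actual posterior density is at most $\Lambda^2$ times the one under the uniform prior.

(b) The first claim follows from the monotone likelihood ratio. The second follows from (a) and
$$p(s1)-p(s0)=\frac{\operatorname{Var}(\theta_i\mid s)}{p(s)(1-p(s))}.$$

(c) Take $b=1$. The other case follows by exchanging zeros and ones. Start the fake stream with $s0$. When the true and fake strings so far are $\sigma$ and $\hat\sigma$, copy a true 0, and keep a true 1 with probability $p(\hat\sigma)/p(\sigma)$. The fake string never has more ones than the true string, so this ratio is at most 1 by (b).

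The next fake entry is 1 with conditional probability $p(\hat\sigma)$. Thus the fake stream has the required law. Since $\hat\theta\le\theta_i$, conditionally on $s1$ we have
$$\mathbb E|\theta_i-\hat\theta|=p(s1)-p(s0)\le C/k .$$
By (a) and $|f(s1)-f(s0)|\le1/k$, we also have $\mathbb E|\theta_i-\hat\theta|^3\le Ck^{-3/2}$. The Cauchy–Schwarz inequality gives the claim. ∎

We use one more construction. After producing $k$ fake entries, a firm *catches up at $k'>k$* as follows. It copies true entries $k+1,\dots,k'$, obtaining a string $\sigma'$. It then continues with an independent draw from the law of $S_i$ given $\sigma'$. The law of large numbers gives $f(\sigma')\to\theta_i$. By Lemma 1(a),
$$\mathbb E(\theta_i-\hat\theta)^2\to0\qquad\text{as } k'\to\infty\text{ with } k \text{ fixed}.\tag{3}$$

### B.2 Payoff equivalence for learners

Consider an *efficient sequence*: horizons $T\to\infty$, protocols, and $o(T)$-equilibria with $\mathfrak R^{\rm sw}=o(T)$. If Theorem 1 or 2 failed, taking $c_0\to0$ would produce such a sequence. Unless stated otherwise, limits are taken as $T\to\infty$ with everything else fixed.

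Let $\omega$ collect the randomness of the protocol and of the equilibrium strategies. Play is a function of $(S_1,S_2,\omega)$. Let $X$ be the fraction of rounds on arm 1, and let $Q_i$ be firm $i$'s net transfers divided by $T$. Under any strategies, its expected payoff divided by $T$, minus $o_i$, equals
$$\mathbb E[(\theta_i-o_i)X+Q_i].$$
We call this its *normalized payoff*. No deviation raises it by more than $o(1)$.

We have $\mathfrak R^{\rm sw}/T=\mathbb E\big[|w|\,|X-\mathbf 1\{w>0\}|\big]$ and $\mathbb P(w=0)=0$. Therefore
$$\mathbb E|X-\mathbf 1\{w>0\}|\to0 .\tag{4}$$

For Theorem 1, fix $N\ge1$. Let $\rho$ be the round of the $N$-th pull of arm 1, and let $Y$ be the share $x(1)$ at the end of that round. If there is no such pull, set $\rho=Y=\infty$. For Theorem 2, set instead $N=\rho=Y=0$. Write $Q_i=Q_i^{\rm pre}+Q_i^{\rm post}$, splitting the transfers at the end of round $\rho$.

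The variables $\rho$, $Y$ and $Q_i^{\rm pre}$ depend only on $\omega$ and on the two *prefixes*, meaning the first $N$ entries of each stream. Given these, the probability that $w>0$ is bounded below uniformly in $T$. For any $\delta>0$, the event $\rho>\delta T$ implies $X\le1-\delta+N/T$. Thus (4) gives $\rho/T\to0$ in probability.

Pass to a subsequence along which the law of $Y$ given each pair of prefixes converges. Let $\bar Y$ be drawn, given the prefixes, from the limiting law. Then $\bar Y$ is finite. Given the prefixes, it is independent of the parameters.

Fix a firm $i$, the other firm $j$, a finite value $y$, and a string $r$ of length $N$. The measure
$$\mu(\cdot)=\mathbb P(\bar Y=y,\ \theta_j\in\cdot\mid r)$$
has density at most $\Lambda$. Define
$$m(z)=\int(z+\theta_j-1)^+\,d\mu,\qquad B(z)=\int(\theta_j-o_j)\mathbf 1\{z+\theta_j>1\}\,d\mu,$$
$$\ell(z,\hat z)=m(z)-\int(z+\theta_j-1)\mathbf 1\{\hat z+\theta_j>1\}\,d\mu .$$
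The two integrands in $\ell$ differ only when $\theta_j$ lies between $1-z$ and $1-\hat z$. Hence $0\le\ell(z,\hat z)\le\Lambda(z-\hat z)^2$.

Let $H$ be an event of positive probability, determined by $(\theta_i,S_i)$, on which $S_i$ starts with $r$. With the expectation taken under equilibrium play, put
$$g_T(H)=\mathbb E\big[\mathbf 1\{Y=y\}Q_i^{\rm post}-B(\theta_i)\,\big|\,H\big].$$
For strings $s$ extending $r$,
$$g_T(s)=p(s)\,g_T(s1)+(1-p(s))\,g_T(s0).\tag{5}$$

A firm *feeds* a fake stream by running its equilibrium strategy as though that stream were its rewards. All the fake streams below are constructed independently of $T$.

**Lemma 2.** *Let $F$ be a fixed event of positive probability concerning firm $i$'s parameter, stream and fresh randomness. Suppose that, given $F$, the firm feeds a stream with law $\mathbb P(S_i\in\cdot\mid H)$. Then*
$$\mathbb E\big[\mathbf 1\{Y=y\}\big((\theta_i-o_i)X+Q_i^{\rm post}\big)\,\big|\,F\big]=g_T(H)+\mathbb E[m(\theta_i)-\ell(\theta_i,\hat\theta)\mid F]+o(1).$$

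*Proof.* Given $F$, the fed stream and $(\theta_j,S_j,\omega)$ have the equilibrium law conditioned on $H$. So the transfer term equals $g_T(H)+\mathbb E[B(\hat\theta)\mid F]$.

By (4), we may replace $X$ by $\mathbf 1\{\hat\theta+\theta_j>1\}$ at a cost of $o(1)$. The fed prefix is $r$, so $(Y,\theta_j)$ is independent of $(\theta_i,\hat\theta)$ given $F$. The reward term therefore tends to
$$\mathbb E\Big[\int(\theta_i-o_i)\mathbf 1\{\hat\theta+\theta_j>1\}\,d\mu\ \Big|\ F\Big].$$
Add the two terms and use $o_1+o_2=1$. ∎

Equilibrium play is the case $F=H$, $\hat\theta=\theta_i$. The firm knows $Y$ before it sees entry $N+1$. It can therefore restrict any later deviation to the event $Y=y$.

**Lemma 3.** *For every string $s$ extending $r$, $g_T(s)-g_T(r)\to0$.*

*Proof.* First let $s$ have length $k\ge\max(N,1)$. When $Y=y$ and its stream starts with $sb$, the firm can feed the stream of Lemma 1(c). By Lemma 2, it gains at least
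$$\mathbb P(sb)\big(g_T(sb')-g_T(sb)-Ck^{-5/4}\big)-o(1).$$
This holds for both values of $b$, so $\limsup|g_T(s1)-g_T(s0)|\le Ck^{-5/4}$. These bounds are summable in $k$. By (5), every fixed extension $s'$ of $s$ satisfies
$$\limsup|g_T(s')-g_T(s)|\le Ck^{-1/4}.\tag{6}$$

Now let $s$ be any extension of $r$, and take $k'>k>|s|$. When $Y=y$ and its prefix is $r$, the firm can deviate as follows. It feeds $s$. It extends $s$ to a string $\sigma$ of length $k$ by an independent draw from the law of $S_i$ given $s$. It then catches up at $k'$, through a string $\sigma'$.

By (5), $\mathbb E\,g_T(\sigma)=g_T(s)$. By (6), $\mathbb E\,g_T(\sigma')\ge g_T(s)-Ck^{-1/4}-o(1)$. Apply Lemma 2 to each of the finitely many values of $\sigma'$, and compare with equilibrium play. This gives
$$\limsup\big(g_T(s)-g_T(r)\big)\le Ck^{-1/4}+\Lambda\,\mathbb E[(\theta_i-\hat\theta)^2\mid r].$$
Let $k'\to\infty$, using (3), and then let $k\to\infty$. The left side is at most zero.

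By (5), the differences $g_T(s)-g_T(r)$ over extensions of a given length average to zero, with fixed positive weights. Each of them must therefore tend to zero. ∎

### B.3 Proof of Theorem 1

Let $\phi_y(z)=z^+-yz$.

**Lemma 4.** *Fix $y$ and strings $e_1,e_2$ of length $N$. Let $\tilde\theta_i$ have the law of $\theta_i$ given $e_i$, independently of everything else. Put $w_1=\tilde\theta_1+\theta_2-1$ and $w_2=\theta_1+\tilde\theta_2-1$. Then*
$$\mathbb E\big[\mathbf 1\{\bar Y=y\}\big(\phi_y(w)-\phi_y(w_1)-\phi_y(w_2)\big)\big]\le0 .$$

*Proof.* We now display the dependence on $(y,r)$. The measure $\sum_{y'}\mu^{y',r}$ is the prior of $\theta_j$, so $\sum_{y'}m^{y',r}$ does not depend on $r$. On $\{Y=\infty\}$ we have $X\le N/T$ and $Q_i^{\rm post}=0$. By Lemma 2, firm $i$'s normalized equilibrium payoff is
$$\mathbb E\,Q_i^{\rm pre}+\sum_{y',r}\mathbb P(r)\,g_T^{y',r}(r)+\mathbb E\,w^++o(1).\tag{7}$$

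Let the firm instead feed an independent copy of its prefix and catch up at $k'$. Play through round $\rho$ has the same law as before, so $\mathbb E\,Q_i^{\rm pre}$ is unchanged. Given the fake prefix $r$ and the true prefix $e$, Lemmas 2 and 3 show that the event $Y=y'$ contributes
$$g_T^{y',r}(r)+\mathbb E[m^{y',r}(\theta_i)\mid e]\tag{8}$$
to the rest of the payoff. This holds up to $o(1)$ and an error that vanishes as $k'\to\infty$, by (3). Summing shows that this deviation also earns (7), up to the same errors.

Modify the deviation by leaving after round $\rho$ when $Y=y$ and the true prefix is $e_i$. Since $\rho/T\to0$ in probability, the corresponding term (8) is replaced by at least
$$y\,\mathbb P(\bar Y=y\mid r)\,(p(e_i)-o_i)-o(1).$$
The modified deviation gains at most $o(1)$. Average over $r$, divide by $\mathbb P(e_i)$, let $T\to\infty$, and then let $k'\to\infty$. We obtain
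$$\limsup\Big(\mathbb E\big[\mathbf 1\{\bar Y=y\}\big(y(\tilde\theta_i-o_i)-w_i^+\big)\big]-\sum_r\mathbb P(r)\,g_T^{y,r}(r)\Big)\le0 .\tag{9}$$
By definition,
$$\sum_r\mathbb P(r)\,g_T^{y,r}(r)=\mathbb E[\mathbf 1\{Y=y\}Q_i^{\rm post}]-\mathbb E[\mathbf 1\{\bar Y=y\}(\theta_j-o_j)\mathbf 1\{w>0\}].$$
Transfers balance, so these expressions for $i=1,2$ add up to $-\mathbb E[\mathbf 1\{\bar Y=y\}w^+]$. Add (9) over the two firms and use $\sum_i(\tilde\theta_i-o_i)=w_1+w_2-w$. ∎

Take $y=0$, and let both $e_i$ consist of zeros. By Lemma 1(b), we can recouple the variables so that $\tilde\theta_i\le\theta_i$. We do so given the prefixes, keeping $(\theta_1,\tilde\theta_1)$, $(\theta_2,\tilde\theta_2)$ and $\bar Y$ conditionally independent. Each term in Lemma 4 involves only one variable from each pair, so its expectation is unchanged.

Put $\tilde w=\tilde\theta_1+\tilde\theta_2-1$. Then $\tilde w\le w_i\le w$ and $w+\tilde w=w_1+w_2$. Convexity and Lemma 4 give
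$$\Psi:=w^+-w_1^+-w_2^++\tilde w^+\ge0,\qquad \mathbb E[\mathbf 1\{\bar Y=0\}\Psi]\le\mathbb E\,\tilde w^+ .\tag{10}$$
We now derive contradictions for large $N$.

**Part (i).** By H1, there are $z_1,z_2$ with $z_1+z_2=1$, and $\zeta>0$, such that each $[z_i-3\zeta,z_i+3\zeta]$ lies in the support of $\theta_i$. Let
$$J=\{|\theta_i-z_i|\le\zeta,\ i=1,2\},\qquad G=\{\tilde\theta_i\le\underline\theta_i+\zeta,\ i=1,2\}.$$
The density of $\tilde\theta_i$ at $z$ is proportional to the prior density times $(1-z)^N$, so $\mathbb P(G^c)\le Ce^{-cN}$. On $G$ we have $\tilde w<0$. On $J\cap G$ we also have $w_1,w_2<0$, and hence $\Psi=w^+$. Thus (10) gives
$$\mathbb E[\mathbf 1\{\bar Y=0\}\mathbf 1_J\,w^+]\le2\,\mathbb P(G^c).$$
The symmetric argument, with $y=1$, strings of ones and $\phi_1(z)=z^-$, bounds the opposite error. Together,
$$\mathbb E\big[\mathbf 1_J\big(\mathbf 1\{\bar Y=0\}w^++\mathbf 1\{\bar Y=1\}w^-\big)\big]\le Ce^{-cN}.\tag{11}$$

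However, $\bar Y\in\{0,1\}$ depends on the parameters only through $N$ samples from each firm. Let $\psi(\theta)=\mathbb P(\bar Y=1\mid\theta)$. Consider $\theta$ with $|\theta_2-z_2|\le\zeta/2$ and $w\in[1/N,2/N]$, and set $\theta'=(\theta_1-3/N,\theta_2)$. For large $N$, both points belong to $J$, and $w\le-1/N$ at $\theta'$.

The likelihoods of any pair of prefixes under $\theta$ and $\theta'$ differ by a factor of at most $(1+C/N)^N$. Hence $\psi(\theta')\ge c\,\psi(\theta)$, and so $1-\psi(\theta)+\psi(\theta')\ge c$. The region of such $\theta$ has area $\zeta/N$. Integrating over it shows that the left side of (11) is at least $c/N^2$. This is a contradiction for large $N$.

**Part (ii).** Choose priors satisfying H1 on $[1/4,3/4]$, with $\mathbb E[\theta_i-1/4]\le1/(32M)$. Put $\xi=\theta_1+\theta_2-1/2\ge0$. Then $w=\xi-1/2$ and $\mathbb E\,\xi\le1/(16M)$.

First apply Lemma 4 with strings of ones to each $y\ge1/M$. We have
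$$\phi_y(w)\ge \frac{w^-}{M}\ge\frac{1/2-\xi}{M},\qquad \phi_y(w_1)+\phi_y(w_2)\le|w_1|+|w_2|\le\xi+\sum_i\Big(\frac34-\tilde\theta_i\Big).$$
The last sum has mean tending to zero as $N\to\infty$, by Lemma 1(a). Summing over $y>0$ gives, as $N\to\infty$,
$$\mathbb P(\bar Y>0)\le2(M+1)\,\mathbb E\,\xi+o(1)\le\tfrac14+o(1).$$
For large $N$, there is therefore probability at least $1/2$ that $\bar Y=0$ and both prefixes have a frequency of ones in $[1/5,4/5]$.

Now return to strings of zeros and the coupling in (10). The density of $\tilde\theta_i$ at $z$ is at most $CN\big(\tfrac43(1-z)\big)^N$. Since $(1-z)(1-z')\le1/4$ when $z+z'\ge1$,
$$\mathbb E\,\tilde w^+\le CN^2(4/9)^N,\qquad \mathbb P(\tilde\theta_i>0.48)\le CN(0.7)^N .$$

Take a prefix with frequency in $[1/5,4/5]$. Its likelihood is everywhere at most $(0.2^{0.2}\,0.8^{0.8})^N\le0.61^N$. On $[0.51,0.52]$ it is at least $0.48^N$. Given this prefix, the event $\{\theta_i\in[0.51,0.52],\ \tilde\theta_i\le0.48\}$ thus has probability at least
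$$c\,(0.48/0.61)^N-CN(0.7)^N\ge(0.78)^N$$
for large $N$. When this event holds for both firms, $w_1,w_2,\tilde w\le0$ and $\Psi=w\ge0.02$. By conditional independence, (10) yields
$$0.01\,(0.78)^{2N}\le CN^2(4/9)^N .$$
This fails for large $N$, because $0.78^2>0.6>4/9$. ∎

### B.4 Proof of Theorem 2

Take an efficient sequence and $N=0$, so that $\mu$ is the prior of $\theta_j$. Lemmas 2 and 3 use neither shares nor the right to leave. Write $\gamma_i$ for firm $i$'s value of $g_T$ at the empty string, and $m_i$ for its function $m$. Budget balance gives $\gamma_1+\gamma_2=-\mathbb E\,w^+$.

For small $\eta>0$, let $H_i=\{\theta_i\le\underline\theta_i+\eta\}$. Consider the following deviation. Firm $i$ draws an independent stream with law $\mathbb P(S_i\in\cdot\mid H_i)$ and feeds its first $k$ entries. Let $F_k$ be the event that its first $k$ true entries have frequency at most $\underline\theta_i+\eta$. On $F_k$, it keeps feeding the drawn stream. Otherwise it catches up at $k'$.

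Apply Lemmas 2 and 3, and let $k'\to\infty$. Outside $F_k$, the firm earns $\gamma_i+m_i(\theta_i)$ on average. On $F_k$, it earns $g_T(H_i)+m_i(\theta_i)-\ell(\theta_i,\hat\theta)$ on average. Its normalized equilibrium payoff is $\gamma_i+\mathbb E\,m_i(\theta_i)+o(1)$. Hence
$$\limsup\big(g_T(H_i)-\gamma_i\big)\le\Lambda\,\mathbb E[(\theta_i-\hat\theta)^2\mid F_k].$$
As $k\to\infty$, $\mathbf 1_{F_k}\to\mathbf 1_{H_i}$ almost surely. The left side is therefore at most $\Lambda\eta^2$.

The function $m_i$ is 1-Lipschitz. By Lemma 2, the normalized equilibrium payoff given $H_i$ is at most $\gamma_i+m_i(\underline\theta_i)+\eta+\Lambda\eta^2+o(1)$. The two bounds add up to $-\Gamma+2\eta+2\Lambda\eta^2+o(1)$, where
$$\Gamma=\mathbb E\big[w^+-(\underline\theta_1+\theta_2-1)^+-(\theta_1+\underline\theta_2-1)^+\big].$$
The integrand is $\Psi$ with $\tilde\theta_i=\underline\theta_i$. It is nonnegative and equals $w^+$ on $J$, so $\Gamma>0$.

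Fix $\eta$ with $2\eta+2\Lambda\eta^2\le\Gamma/2$. Along any efficient sequence, for large $T$, some firm has normalized payoff at most $-\Gamma/5$ given $H_i$. This rules out a sequence of counterexamples with $c_0\to0$. ∎

### B.5 Proof of Theorem 3

Honest play implements $\pi$, so $\mathfrak R^{\rm sw}=\mathfrak R^\star$. For $K$ arms with rewards in $[0,1]$, the MOSS policy has regret at most $49\sqrt{KT}$ on every instance (Audibert and Bubeck, 2009). Running it on the players' average reward gives $\mathfrak R^\star\le49n\sqrt{KT}$.

The first two steps apply both to `SPLIT` and to the variant of Appendix A. Let a coalition $\mathcal C$ deviate while all other players are honest.

**Step 1: deviations that always sign.** The transcript determines the arms played. The joint law of the transcript and of all parameters and rewards so far is therefore a product. Each honest player contributes one factor, made of his prior, his reward likelihoods and his message probabilities. The coalition contributes the remaining factor, which includes its randomness. Only that factor depends on its strategy. This has two consequences.

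- Given the transcript $h$ and the coalition's parameters, rewards and randomness, an honest speaker's next message has its honest-process law given $h$.
- Given the final transcript $h$, an honest player $j$ has expected total reward $U_j(h)$.

Write $\Delta U_k$ for the increment of $U_k$ at a step. By the second fact and telescoping, an honest player $j$ has expected payoff
$$u_j+\mathbb E\Big[\sum_{\text{steps where } j\text{ speaks}}\ \sum_{k=1}^n\Delta U_k\Big].$$
Each $U_k$ is a martingale in the honest process. By the first fact, the expectation above is zero. So every honest player obtains $u_j$, which also proves the payoff claim when $\mathcal C$ is empty.

Expected payoffs sum to at most $V^\star$. The coalition therefore obtains at most $\sum_{i\in\mathcal C}u_i$.

**Step 2: leaving can be imitated.** Say that the coalition *babbles from $h$* if it signs everything from then on, and draws each of its messages afresh from the honest-process law given the current transcript.

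By the first fact in Step 1, the transcript then evolves as in the honest process, independently of the coalition's parameters and past data. All future transfers have mean zero. Given $\theta_i$, member $i$ has expected future payoff
$$\sum_{s\text{ not yet played}}\ \sum_a\mathbb P(A_s=a\mid h)\,v_i(\theta_i,a).\tag{12}$$
By (1), when $M=\infty$ this is exactly his payoff if bargaining ends at the position of $h$. For finite $M$, rounding changes the latter payoff by at most $KT/M$.

**Step 3: proof of (i).** Refusing the opening trade gives each member $d_i\le u_i$. Any later refusal can be replaced by babbling, at a cost of at most $KT/M$ per member. The resulting deviation always signs, so Step 1 bounds its payoff. This proves (i), including the coalition statement.

**Step 4: proof of (ii).** Use Appendix A with $\delta\le\varepsilon/(4T)$, and consider one deviator $i$. The opening trade is handled as before. If he would refuse the trade generated by his own message at $h$, he can instead babble from $h$ for the same payoff.

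Suppose that he refuses after an honest speaker moves the transcript from $h$ to $h'$, and the belief about the current bit $\beta$ from $q$ to $q'$. In the honest process, this message is independent of all arms and rewards given $(h,\beta)$. Any function $\Phi\in[0,T]$ of the arms and rewards therefore satisfies
$$\big|\mathbb E[\Phi\mid h']-\mathbb E[\Phi\mid h]\big|\le T|q'-q| .$$
This bounds his payment in the trade. For each fixed $\theta_i$, it also bounds the change in (12). Signing and then babbling from $h'$ thus costs him at most $2T|q'-q|$ relative to refusing.

Make these replacements, obtaining a deviation that always signs. By Step 1, the honest speakers' beliefs follow the walks of Appendix A. Except with probability at most $\delta$, all their steps satisfy $|q'-q|\le\delta$, including the final announcements of the bits. At most one refusal is replaced on each path, so the expected cost is at most $2T(\delta+\delta)\le\varepsilon$. By Step 1, the original deviation earns at most $u_i+\varepsilon$. ∎
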